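# A Short Proof of the Strong Exactness Criterion for Augmented Lagrangian Duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider augmented Lagrangian duality with a weakly lower semicontinuous, weakly level-compact parameterization and a weakly lower semicontinuous augmenting function that dominates the norm. Burachik, Iusem and Melo proved that, at a point of the graph of their penalty map which is interior to the domain of the dual function, the dual function is differentiable if and only if the penalty map is strongly exact. They then characterized primal convergence for infinite runs of the deflected subgradient method which converge to an interior dual solution. We derive these results, in their original generality, from one short lemma on almost minimizers. The proof uses no subdifferential calculus and no zero duality gap theorem. It also shows that Gâteaux and Fréchet differentiability coincide at such points.

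**Keywords:** augmented Lagrangian, exact penalty, penalty map, differentiability, deflected subgradient method.

**AMS Subject Classification:** 49M29; 90C26; 65K10.

## 1. Introduction

An augmented Lagrangian attaches a concave dual problem to a possibly nonconvex minimization problem, with no duality gap under mild hypotheses [11, 13]. The deflected subgradient method (DSG) solves this dual problem and produces a primal point at every step [3, 6, 10]. These primal points need not approach a solution [3], so one wants to know exactly when they do.

In finite dimensions, Burachik and Kaya [5] and Burachik [2] answered this question in terms of differentiability of the dual function at the dual limit. Burachik, Iusem and Melo [4] treated reflexive Banach spaces by means of the *penalty map* $E$, which assigns to each multiplier its least optimal penalty parameter. Their central result is [4, Theorem 3.6]: if $(y,E(y))$ is interior to the domain of the dual function, then that function is differentiable there exactly when $E$ is strongly exact at $y$. Its algorithmic forms are [4, Corollary 5.3 and Theorem 6.1]. Dolgopolik later studied the penalty map for other augmented Lagrangians [8], and gave general sufficient conditions for primal convergence [9]. We know of no proof of the three results of [4], in their generality, other than the original one.

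That proof combines a compactness lemma, uniform over a neighbourhood of the dual point, with the formula for the subdifferential of a supremum [12, Proposition 4.5.2] and the zero duality gap theorem. The results on DSG require, in addition, a localization theory for dual solutions and several separate limiting arguments.

Our purpose is to replace all of this by a single observation, Lemma 3.1. Near an interior dual point, almost minimizers have a subsequence which converges weakly to a minimizer, *and the augmenting term converges along that subsequence*. The augmenting term bounds the rate at which the Lagrangian changes with the dual variables, so differentiability can then be read off from its definition. The same lemma handles DSG. The only outside facts we use are that bounded sequences in a Hilbert space, and sequences in a weakly compact subset of a Banach space, have weakly convergent subsequences.

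The ingredients have precedents. Differentiating a value function through its almost minimizers goes back to Danskin [7]. The link between Fréchet differentiability and minimizing sequences is that of Šmulyan's criterion and of Asplund and Rockafellar [1]. The extraction step in Lemma 3.1 resembles [4, Lemma 3.5 and Proposition 4.2], and convergence of the augmenting term appears, for the limit zero, in the proof of [4, Corollary 5.3]. Inequality (6) below is a version of the monotonicity argument in [4, Proposition 5.2]. What we add is the observation that convergence of the augmenting term, proved once for arbitrary limits and almost minimizers, makes the remaining machinery unnecessary.

Section 2 fixes the setting. Section 3 proves the lemma and the differentiability criterion. Sections 4 and 5 treat DSG, first in general and then for equality constraints. Section 6 contains final remarks.

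## 2. Preliminaries

Let $X$ be a reflexive Banach space and $H$ a Hilbert space. The primal problem is to minimize a proper function $\varphi:X\to\mathbb R\cup\{+\infty\}$. Its optimal value is $M_P<+\infty$ and its solution set is $P_*$. We write w-lsc for weakly lower semicontinuous, and by a weak accumulation point we mean the weak limit of a subsequence. The following hypotheses, which are those of [4], hold throughout.

- The parameterization $f:X\times H\to\mathbb R\cup\{+\infty\}$ is w-lsc and satisfies $f(\cdot,0)=\varphi$.
- The function $f$ is *weakly level-compact*: given $\bar z\in H$ and $b\in\mathbb R$, there are a weak neighbourhood $V$ of $\bar z$ and a weakly compact set $B\subset X$ such that $z\in V$ and $f(x,z)\le b$ imply $x\in B$.
- The augmenting function $\sigma:H\to[0,+\infty]$ is w-lsc, $\sigma(0)=0$, and $\sigma(z)\ge\|z\|$ for all $z$.

For $u=(y,c)\in H\times\mathbb R_+$ and $w=(x,z)\in X\times H$, put
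$$
\Phi_u(w):=f(x,z)-\langle y,z\rangle+c\,\sigma(z),\qquad q(u):=\inf\Phi_u,\qquad A(u):=\operatorname{argmin}\Phi_u .
$$
Let $P_X(u)$ and $P_H(u)$ be the projections of $A(u)$ onto $X$ and $H$. The dual problem is to maximize $q$, with optimal value $M_D$ and solution set $D_*$. The function $q$ is nondecreasing in $c$. Since $\Phi_u(x,0)=\varphi(x)$, we have $M_D\le M_P$.

We give $H\times\mathbb R$ the norm $|u|:=\|y\|+|c|$ and set $\operatorname{dom}q:=\{u\in H\times\mathbb R_+:q(u)>-\infty\}$. Interiors are taken in $H\times\mathbb R$, so $c>0$ at every interior point of $\operatorname{dom}q$.

**Definition 2.1** ([4]). The *penalty map* is $E(y):=\inf\{c\ge0:(y,c)\in D_*\}$. Let $E(y)<+\infty$. The map $E$ is *exact* at $y$ if $P_X(y,E(y))=P_*$, and *strongly exact* at $y$ if $P_H(y,E(y))=\{0\}$.

**Remark 1.** If $(x,0)\in A(u)$, then $\varphi(x)=q(u)\le M_D\le M_P$. Hence $x\in P_*$, $u\in D_*$ and $q(u)=M_P$. The last equality gives $P_*\times\{0\}\subset A(u)$. In particular, $P_H(u)=\{0\}$ implies $P_X(u)=P_*$.

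Call $w=(x,z)$ *finite* if $f(x,z)$ and $\sigma(z)$ are finite. For $c>0$ this means that $\Phi_u(w)<+\infty$. For finite $w$, the Cauchy–Schwarz inequality and $\|z\|\le\sigma(z)$ give
$$
\bigl|\Phi_{(y',c')}(w)-\Phi_{(y,c)}(w)-(c'-c)\sigma(z)\bigr|\le\|y'-y\|\,\sigma(z). \tag{1}
$$
Consequently, if $u_k\to(y,c)$ and $0<d<c$, then for all large $k$ and all finite $w$,
$$
\Phi_{u_k}(w)\ge q(y,d)+\frac{c-d}{2}\,\sigma(z). \tag{2}
$$

## 3. The Penalty Map and Differentiability

From now on, $u_k=(y_k,c_k)$ and $w_k=(x_k,z_k)$.

**Lemma 3.1.** *Let $u_k\to u=(y,c)\in\operatorname{int}(\operatorname{dom}q)$ in norm, and suppose that $\limsup_k\Phi_{u_k}(w_k)\le q(u)$. Then a subsequence of $\{w_k\}$ converges weakly to some $(x,z)\in A(u)$, and $\sigma(z_k)\to\sigma(z)$ along it. In particular, $A(u)\neq\emptyset$.*

*Proof.* We may assume that $c_k>0$ and $\Phi_{u_k}(w_k)\le q(u)+1$ for all $k$. Choose $d\in(0,c)$ with $q(y,d)>-\infty$. By (2), $\{\sigma(z_k)\}$ is bounded. So $\{z_k\}$ is bounded, and $f(w_k)\le q(u)+1+\langle y_k,z_k\rangle$ is bounded above.

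Pass to a subsequence with $\sigma(z_k)\to s$ and $z_k\rightharpoonup z$. By level-compactness, a tail of $\{x_k\}$ lies in a weakly compact set, so we may also assume that $x_k\rightharpoonup x$. Since $\langle y_k,z_k\rangle\to\langle y,z\rangle$, the lower semicontinuity of $\sigma$ and of $f$ gives
$$
q(u)\le\Phi_u(x,z)\le f(x,z)-\langle y,z\rangle+cs\le\liminf_k\Phi_{u_k}(w_k)\le q(u).
$$
All these terms are therefore equal and finite. Thus $(x,z)\in A(u)$, and $\sigma(z)=s$ because $c>0$. For the last assertion, take $u_k=u$ and a minimizing sequence of $\Phi_u$. ∎

The next theorem contains [4, Theorem 3.6], for either meaning of differentiability.

**Theorem 3.2.** *For $u=(y,c)\in D_*\cap\operatorname{int}(\operatorname{dom}q)$, the following are equivalent:*

*(i) $q$ is Fréchet differentiable at $u$;*

*(ii) $q$ is Gâteaux differentiable at $u$;*

*(iii) $P_H(u)=\{0\}$.*

*In particular, if $E(y)<+\infty$ and $(y,E(y))\in\operatorname{int}(\operatorname{dom}q)$, then $q$ is differentiable at $(y,E(y))$ if and only if $E$ is strongly exact at $y$.*

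*Proof.* Clearly (i) implies (ii).

Assume (ii). Since $u$ is an interior maximizer, the derivative of $q$ at $u$ is zero. For $(x,z)\in A(u)$ and $0<t<c$,
$$
q(y,c-t)\le\Phi_{(y,c-t)}(x,z)=q(u)-t\sigma(z).
$$
Letting $t\downarrow0$ gives $\sigma(z)=0$, so $z=0$. As $A(u)\ne\emptyset$, (iii) follows.

Suppose that (i) fails. Since $q\le q(u)$, there are $\varepsilon>0$ and $u_k\to u$, with $u_k\ne u$ and $c_k>0$, such that $q(u_k)<q(u)-\varepsilon|u_k-u|$. Choose $w_k$ with
$$
\Phi_{u_k}(w_k)<q(u)-\varepsilon|u_k-u|.
$$
Using $q(u)\le\Phi_u(w_k)$ and then (1), we obtain
$$
\varepsilon|u_k-u|<\Phi_u(w_k)-\Phi_{u_k}(w_k)\le|u_k-u|\,\sigma(z_k). \tag{3}
$$
Hence $\sigma(z_k)>\varepsilon$ for all $k$. Lemma 3.1 now yields $z\in P_H(u)$ with $\sigma(z)\ge\varepsilon$, so (iii) fails.

For the last assertion we need only check that $(y,E(y))\in D_*$. Take $c_n\to E(y)>0$ with $(y,c_n)\in D_*$. For each finite $w$, let $n\to\infty$ in $\Phi_{(y,c_n)}(w)\ge M_D$. This gives $q(y,E(y))\ge M_D$. ∎

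## 4. Application to the Deflected Subgradient Method

Given $u_k$, DSG selects $w_k\in A(u_k)$. If $z_k=0$ it stops, and then $x_k\in P_*$ and $u_k\in D_*$ by Remark 1. Otherwise it sets
$$
y_{k+1}:=y_k-s_kz_k,\qquad c_{k+1}:=c_k+(1+\alpha_k)s_k\sigma(z_k), \tag{4}
$$
where $s_k>0$ and $\alpha:=\inf_k\alpha_k>0$. As in [4], the convergence results concern infinite runs.

The following theorem contains [4, Corollary 5.3]. Boundedness of $\{w_k\}$, which is assumed there, is now a conclusion, and condition (d) is added.

**Theorem 4.1.** *Suppose that DSG does not stop and that $u_k\to u=(y,c)\in D_*\cap\operatorname{int}(\operatorname{dom}q)$ in norm. Then $c=E(y)$, the sequence $\{w_k\}$ is bounded, and the following are equivalent:*

*(a) $\sigma(z_k)\to0$;*

*(b) $q$ is differentiable at $u$;*

*(c) $E$ is strongly exact at $y$;*

*(d) $0$ is a weak accumulation point of $\{z_k\}$.*

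*When they hold, $z_k\to0$ strongly and every weak accumulation point of $\{x_k\}$ belongs to $P_*$.*

*Proof.* The sequence $\{c_k\}$ is strictly increasing, so after discarding the first iterate we have $0<c_k<c$. Since
$$
\Phi_{u_k}(w_k)=q(u_k)\le M_D=q(u),
$$
each $w_k$ is finite, and Lemma 3.1 applies to *every subsequence* of the run. In particular, $\{w_k\}$ is bounded.

If $E(y)<c$, then $q(y,d)=M_D$ for some $d\in(0,c)$, and (2) forces $z_k=0$ for large $k$. Hence $c=E(y)$, and (b) is equivalent to (c) by Theorem 3.2.

Under (c), the lemma shows that every subsequence of $\{\sigma(z_k)\}$ has a further subsequence tending to $\sigma(0)=0$. This gives (a). In turn, (a) gives $\|z_k\|\to0$, and hence (d).

Assume (d). The lemma, applied to a subsequence along which $z_k\rightharpoonup0$, gives $\inf_k\sigma(z_k)=0$. Put $\delta_k:=c-c_k>0$ and $\theta:=1/(1+\alpha)<1$. Summing (4), we get
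$$
\|y-y_k\|\le\sum_{j\ge k}s_j\sigma(z_j)\le\theta\delta_k. \tag{5}
$$
Let $w=(x,z)\in A(u)$. By (1), (5) and the minimality of $w$ and $w_k$,
$$
\begin{aligned}
(1-\theta)\delta_k\sigma(z)&\le\Phi_u(w)-\Phi_{u_k}(w)\le q(u)-q(u_k)\\
&\le\Phi_u(w_k)-\Phi_{u_k}(w_k)\le(1+\theta)\delta_k\sigma(z_k).
\end{aligned} \tag{6}
$$
Dividing by $\delta_k$ and taking the infimum over $k$ gives $\sigma(z)=0$. As $A(u)\ne\emptyset$, (c) follows.

Finally, by the lemma every weak accumulation point of $\{x_k\}$ lies in $P_X(u)$. Under (c), this set equals $P_*$ by Remark 1. ∎

## 5. Problems with Equality Constraints

Consider a feasible problem
$$
\text{minimize }\psi(x)\quad\text{subject to }x\in K,\ h(x)=0, \tag{7}
$$
where $K\subset X$ is weakly compact, $\psi:X\to\mathbb R$ is w-lsc, and $h:X\to H$ is weak-to-weak continuous. Let $f(x,z):=\psi(x)$ if $x\in K$ and $z=h(x)$, and $f(x,z):=+\infty$ otherwise. The graph of $h|_K$ is weakly closed, so $f$ is w-lsc. It is weakly level-compact with $B=K$. Moreover, every $(x,z)\in A(u)$ satisfies $x\in K$ and $z=h(x)$.

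The equivalence of (a)–(d) below is [4, Theorem 6.1].

**Theorem 5.1.** *Suppose that DSG, applied to the dual of (7), does not stop and that $u_k\to u=(y,c)\in D_*\cap\operatorname{int}(\operatorname{dom}q)$ in norm. Then the following are equivalent:*

*(a) $q$ is differentiable at $u$;*

*(b) $E$ is exact at $y$;*

*(c) $h(x_k)\to0$ strongly;*

*(d) every weak accumulation point of $\{x_k\}$ solves (7);*

*(e) some weak accumulation point of $\{x_k\}$ is feasible for (7).*

*Proof.* By Theorem 4.1, $c=E(y)$. The set $P_H(u)=h(P_X(u))$ is nonempty and $h$ vanishes on $P_*$, so exactness at $y$ implies strong exactness. The converse is Remark 1. Theorem 4.1 therefore shows that (a) and (b) are equivalent and that they imply (c) and (d).

The sequence $\{x_k\}\subset K$ has a weak accumulation point, and $h$ is weak-to-weak continuous. So each of (c) and (d) implies (e). Under (e), $0$ is a weak accumulation point of $z_k=h(x_k)$, and Theorem 4.1 gives (a). ∎

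The next example shows that Theorems 4.1 and 5.1 need both an infinite run and some restriction on the dual updates, such as (4).

**Example 5.2.** Let $X=H=\mathbb R$, $K=[-1,1]$, $h(x)=x$ and $\sigma=|\cdot|$. Let $\psi(x)=x$ for $x\le0$ and $\psi(x)=x^2-x$ for $x\ge0$. Then $P_*=\{0\}$ and
$$
\Phi_{(y,c)}(x,x)=\begin{cases}(c-1+y)|x|,&-1\le x\le0,\\ x^2+(c-1-y)x,&0\le x\le1.\end{cases}
$$
Thus $E(y)=1+|y|$ and $P_X(0,1)=[-1,0]$, so $E$ is not exact at $0$.

Started at $(0,2)$, DSG stops at once, at a point where $q$ is differentiable. So the equivalences do not extend to finite runs.

Next take $u_k=((-1)^k/k,\,1)\to(0,1)$, a sequence which does not obey (4). The minimizers are $x_k=z_k=1/(2k)$ for even $k$ and $x_k=z_k=-1$ for odd $k$. One accumulation point is optimal and the other is infeasible.

## 6. Final Remarks

We have reproved Theorem 3.6, Corollary 5.3 and Theorem 6.1 of [4] without further hypotheses. The interiority assumption enters Lemma 3.1 in two ways: it supplies a smaller penalty parameter at which $q$ is finite, and it ensures that $c>0$. The update rule (4) is used only through (5) and the strict increase of $\{c_k\}$.

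We did not use [4, Theorem 4.4(a)], which deduces primal convergence of an arbitrary primal-dual method from $\sigma(z_{k_j})\to0$ along a subsequence. By Example 5.2, its conclusion must be read along that subsequence. In that form it has a direct proof. If $\{y_k\}$ is bounded and $w_k\in A(u_k)$, then
$$
f(w_{k_j})\le M_P+\langle y_{k_j},z_{k_j}\rangle,\qquad z_{k_j}\to0.
$$
Level-compactness then bounds $\{x_{k_j}\}$, and lower semicontinuity places its weak accumulation points in $P_*$.
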